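# How much heterogeneity can nonlinear selection recover? Limits for random coefficient selection models with no excluded variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Lee (2025) show that a nonlinear selection probability can replace an excluded variable when the outcome slopes are constant. We ask how far this extends when the intercept and all slopes are random and may depend on the selection error. The coefficients are bounded, selection is by threshold crossing, and the $d$ covariates have a density bounded below on a box. The target is the joint law of the coefficients and the selection error over an interval of propensity values. For a $C^1$ selection index with almost everywhere nonzero gradient, this law is identified exactly when the index has non-algebraic level sets at a dense set of levels. Our main result is a lower bound. For every real-analytic index, the minimax Wasserstein risk is at least of order $(\log n)^{-d/(d+1)}$, even if the selection probability is known. An excluded variable with enough range gives $1/\log n$. For $d=2$ we construct an analytic index that attains the lower bound along a subsequence, up to a factor $\log\log n$. We also find the exact rate for the heteroskedastic probit, and a smooth non-analytic index that does as well as an excluded variable.

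## 1 Introduction

Correcting for sample selection usually calls for a variable that moves participation but not the outcome. Such variables are scarce. Following Escanciano, Jacho-Chávez and Lewbel (2016), Kim and Lee (2025) dispense with them in the model

$$E[Y\mid X,D=1]=X'\beta+\lambda(p(X)),\qquad p(x)=P[D=1\mid X=x].\tag{1.1}$$

Under suitable nonlinearity of $p$ and regularity conditions, $\beta$ is identified and $\sqrt n$-estimable. In terms of rates, nonlinearity is then a complete substitute for exclusion. Their Remark 2.1 lets the mean of one slope vary with $p$, and their conclusion asks about richer heterogeneity.

This paper treats the case in which every coefficient is random. Individuals with the same selection probability are selected in the same way, so the usable variation in $X$ lies along the level sets of $p$. Identification requires that these sets satisfy no polynomial equation, at least at a dense set of levels (Proposition 2.1). Polynomial and spline indices fail this test.

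Even when the test is passed, an analytic index is never a complete substitute for exclusion. For bounded coefficients and $d$ covariates on a box, the joint law of the coefficients and the selection error cannot be estimated faster than $(\log n)^{-d/(d+1)}$ in worst-case Wasserstein risk (Proposition 3.3). With an excluded variable of sufficient range the rate is $1/\log n$. For two covariates the exponent $2/3$ is best possible: one fixed analytic index attains it along a subsequence, up to a factor $\log\log n$ (Proposition 3.4). Treating each level set separately gives an exponent of at most $1/2$ in that example, so the gain comes from pooling across levels.

Work on selection without exclusion has concentrated on slopes and mean effects. Pan and Zhang (2024) give a debiased estimator for (1.1). Pan, Wang, Zhang and Zhou (2024) identify marginal treatment effects with constant slopes. Kim (2026) treats multilayered selection, and Song (2026) derives minimax slope rates in the Gaussian model. Masten and Torgovitsky (2016) and Newey and Stouli (2018) allow correlated random coefficients, but use instruments.

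The closest mathematical work concerns random coefficients without selection. There, a moment-determinate law is identified when the regressors do not lie on an algebraic hypersurface (Cuesta-Albertos, Fraiman and Ransford, 2007; Gaillac and Gautier, 2021). Proposition 2.1 applies this criterion level by level. Gaillac and Gautier (2022) and the preprint *Sharp stability for restricted Cramér–Wold projections* (2026) study rates when the regressors or directions are restricted. We claim no novelty for the logarithmic benchmark.

In those problems a single law is seen from a fixed set of directions. Here each set of directions shows a different selected population, and neighbouring populations differ only by the marginal entrants. The lower bound and the matching construction both turn on this link, and to our knowledge they are new. Our estimator is a minimum distance estimator in the spirit of Beran and Millar (1994). We also use the passage from moments to Wasserstein distance (as in Kong and Valiant, 2017), Siegel's device of counting coefficients, and an inequality of Coman and Poletsky (2003).

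Section 2 sets out the model and the identification result. Section 3 gives the estimator and the lower bounds. Section 4 applies them to specific selection equations, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 The random coefficient selection model

Let $Z\in\mathbb R^{d_z}$ be the selection covariates, let $X$ be the first $d$ of them, and write $\tilde x=(1,x')'$. There is no excluded variable when $Z=X$. We observe $n$ i.i.d. copies of $(Z,D,Y)$, where

$$Y^*=\tilde X'B,\qquad D=\mathbb 1[U\le p(Z)],\qquad Y=D\cdot Y^*.\tag{2.1}$$

The first coordinate of $B$ absorbs the outcome error.

**Assumption 2.1.** (i) $Z$ is supported on a nondegenerate box $\mathcal Z\subset[-1,1]^{d_z}$, on which its density is bounded away from zero. (ii) $(B,U)$ is independent of $Z$, $U$ is uniform on $[0,1]$, and $B$ lies in the closed unit ball $\mathbb B\subset\mathbb R^{d+1}$. (iii) $p=F\circ g$, where $g:\mathcal Z\to[-1,1]$ and $F:[-1,1]\to[0,1]$ are $C^1$ and $F'>0$.

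Let $\mathcal M$ be the set of all laws $\mu$ of $(B,U)$ allowed by (ii). Constant slopes give back (1.1). Define

$$\mu_\tau(\cdot)=\mu\big(\cdot\times[0,F(\tau)]\big),\qquad \Gamma=\{(x,g(z)):z\in\mathcal Z\},\qquad S_\tau=\{x:(x,\tau)\in\Gamma\}.$$

When $Z=X$, $\Gamma$ is the graph of the index and $S_\tau$ is a level set.

Fix a nondegenerate compact interval $T$ in the interior of $g(\mathcal Z)$, and put $I=F(T)$. The target is the restriction of $\mu$ to $\mathbb B\times I$. It describes the coefficients of those who enter the sample as the selection probability moves through $I$.

Let $T_k$ be the set of $\tau\in T$ such that some nonzero polynomial of degree at most $k$ vanishes on $S_\tau$. Call $\tau\in T$ a *transcendental level* if it belongs to no $T_k$.

**Proposition 2.1 (Identification).** *Let Assumption 2.1 hold with $Z=X$ and $\nabla g\ne0$ almost everywhere.*

*(a) Let $k\ge1$. If $T_k$ contains no interval, the moments of $\mu_\tau$ up to order $k$ are identified for all $\tau\in T$. If it contains an interval, some moment of order $k$ is unidentified at every $\mu$ with a density bounded away from zero on $\mathbb B\times I$.*

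*(b) The target is identified at every $\mu\in\mathcal M$ if and only if the transcendental levels are dense in $T$.*

A polynomial index of degree $k$ therefore fails at moments of order $k$. A spline index fails at some finite order, as one sees by multiplying the equations of its pieces. The index $g\propto x_1/x_2$ on a box in the positive quadrant has a nonconstant ratio of partial derivatives, which is the condition in Kim and Lee's Proposition 2.2. Its level sets are straight, so here it does not identify even the means.

## 3 The estimator and the lower bounds

We measure error by

$$W(\mu,\mu')=\sup\Big\{\int_{\mathbb B\times I}f\,d(\mu-\mu'):\ f\text{ is 1-Lipschitz}\Big\}.$$

This is $|I|$ times the 1-Wasserstein distance between the laws of $(B,U)$ given $U\in I$. The minimax risk is

$$R_n=\inf_{\tilde\mu}\ \sup_{\mu\in\mathcal M}E_\mu W(\tilde\mu,\mu),$$

where the estimator $\tilde\mu$ may use $p$ and the law of $Z$.

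For a polynomial $Q$ on $\mathbb R^j$, let $\|Q\|$ be the maximum of $|Q|$ on $[-2,2]^j$. For $S\subset[-1,1]^j$, define the *effective degree*

$$\kappa_n(S)=\min\{k\ge1:\ \text{some real }Q\text{ has }\deg Q\le k,\ \|Q\|=1,\ \sup\nolimits_S|Q|\le1/n\}.$$

It is the lowest degree at which $S$ looks algebraic at resolution $1/n$. Taking $Q=(x_1/2)^k$ shows that $\kappa_n(S)\le\lceil\log_2n\rceil$.

The estimator has two steps and uses neither $F$ nor $g$. Put $\rho=\sqrt{d+1}$ and $\alpha=1/(d_z+3)$.

**Step 1.** Divide $\mathcal Z$ into $\lceil n^{1/(d_z+2)}\rceil^{d_z}$ cells by a regular grid. For $0\le r\le\lceil\log n\rceil$, let $\hat m_r(z)$ be the average of $D_i(Y_i/\rho)^r$ over the cell containing $z$, or zero if the cell is empty. Set $\hat p=\hat m_0$.

**Step 2.** Let $\hat\mu\in\mathcal M$ minimize, to within $n^{-\alpha}$, the criterion

$$\max_r\sup_z\Big|\int(\tilde x'b/\rho)^r\,\mathbb 1[u\le\hat p(z)]\,d\mu(b,u)-\hat m_r(z)\Big|.$$

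The criterion is weakly continuous on $\mathcal M$, so a measurable choice can be made from a countable dense subset. Below, $c$ and $C$ are positive constants that do not depend on $n$ or $\mu$, and $n$ is large.

**Proposition 3.1 (Upper bound).** *Under Assumption 2.1,*
$$\sup_{\mu\in\mathcal M}E_\mu W(\hat\mu,\mu)\le C\int_T\frac{d\tau}{\kappa_n(S_\tau)}.$$

**Proposition 3.2 (Lower bound).** *Under Assumption 2.1, $R_n\ge c/\kappa_n(\Gamma)$.*

The upper bound involves the level sets, while the lower bound involves the whole graph. The reason is that $\mu_\tau$ is automatically Lipschitz in $\tau$ in total variation. A perturbation that is invisible on one level set is useful only if it can be continued to nearby levels without changing too fast.

### 3.1 Analytic selection indices

**Proposition 3.3 (Limit for analytic indices).** *Let Assumption 2.1 hold with $Z=X$, and let $g$ be real-analytic on a neighbourhood of $\mathcal Z$. Then*
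$$R_n\ge c\,(\log n)^{-d/(d+1)}.$$

The next result shows that the exponent cannot be lowered when there are two covariates.

**Proposition 3.4 (Sharpness for two covariates).** *Let $Z=X$, $\mathcal Z=[-\frac12,\frac12]^2$ and $T=[-\frac14,\frac14]$. Fix $F$ and the law of $Z$ as in Assumption 2.1, and fix $\epsilon\in(0,\frac18]$. There is an index $g$, real-analytic on a neighbourhood of $\mathcal Z$, with $|g(x)-x_2|\le\epsilon$ and $\partial g/\partial x_2>0$, such that for infinitely many $n$,*
$$\sup_{\mu\in\mathcal M}E_\mu W(\hat\mu,\mu)\le\frac{\log\log n}{(\log n)^{2/3}}.$$

The level sets of this index are analytic curves. The count in the proof of Proposition 3.3, applied to a curve, gives $\kappa_n(S_\tau)\le C(\log n)^{1/2}$. So Proposition 3.1 cannot deliver this rate.

Instead, the construction makes each level set extremely close to one branch of an algebraic curve. A second branch, on which there need be no data at that level, is nearly a straight line. The observed branch reveals the projections of $\mu_\tau$ along that line. The line moves very quickly with $\tau$, although the index stays analytic. It sweeps out all directions before the selected population has had time to change.

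## 4 Application: exact rates for specific selection equations

The bounds of Propositions 3.1 and 3.2 meet in several cases.

**Proposition 4.1.** *Let Assumption 2.1 hold. In each case below, $\hat\mu$ attains the stated rate.*

*(a) Excluded variable. If all $S_\tau$, $\tau\in T$, contain a common nondegenerate box, then $R_n\asymp1/\log n$.*

*(b) Partially linear index. If $Z=X$, $g(x)=x_1+h(x_2,\dots,x_d)$, and every level in $T$ is attained at every value of $(x_2,\dots,x_d)$, then $R_n\asymp1/\kappa_n(\Gamma)$.*

*(c) Heteroskedastic probit or logit. If $Z=X$, $d\ge2$, and $g=\ell_1e^{-\ell_2}$ for affine functions $\ell_1,\ell_2$ with linearly independent gradients, then*
$$R_n\asymp\Big(\frac{\log\log n}{\log n}\Big)^{1/2}.$$

*(d) Smooth non-analytic index. Let $Z=X$, $\mathcal Z=[-\frac12,\frac12]^d$, $d\ge2$ and $T=[-\frac14,\frac14]$. There is a $C^\infty$ function $h$ such that $g(x)=x_1+\epsilon h(x_2)$ has $R_n\asymp1/\log n$ for each fixed $\epsilon\in(0,\frac18]$.*

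Case (a) holds when the excluded variable can move the index to any value in $T$ at every $x$. Accuracy $\delta$ then requires $\log n$ of order $1/\delta$. With the heteroskedastic probit it requires $\log n$ of order $\delta^{-2}\log(1/\delta)$.

Case (d) shows that analyticity cannot be weakened to infinite differentiability in Proposition 3.3. The example is modelled on the smooth non-pluripolar curve of Diederich and Fornæss (1982).

## 5 Concluding remarks

Nonlinear selection can identify a whole distribution of bounded coefficients, but the relevant nonlinearity is transcendence of the level sets. Even then, every analytic index gives a strictly slower worst-case rate than an excluded variable with enough range.

Three questions remain open. We do not know whether the exponent $d/(d+1)$ is attained for $d\ge3$. For $d=2$ we attain it only along a subsequence and up to a factor $\log\log n$. Finally, our lower bounds concern the joint law of $(B,U)$, and the marginal law of $B$ may be easier to estimate.

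## Appendix A. Proofs for identification results

For two laws $\mu,\mu'\in\mathcal M$, write

$$\nu_\tau=\mu'_\tau-\mu_\tau,\qquad M_{r,\tau}(x)=\int(\tilde x'b)^r\,d\nu_\tau(b).$$

The polynomial $M_{r,\tau}$ has degree at most $r$. Its coefficients are the moments of $\nu_\tau$ of order $r$, multiplied by multinomial coefficients. Since $U$ is uniform, $\nu_\tau$ has total mass zero and $\|\nu_\tau-\nu_{\tau'}\|_{TV}\le C|\tau-\tau'|$.

**Proof of Proposition 2.1.** Suppose $\mu$ and $\mu'$ are observationally equivalent. The function $E[DY^r\mid X=x]$ has a continuous version, so $M_{r,\tau}$ vanishes on $S_\tau$ for every $\tau$. If $\tau\in T\setminus T_k$ and $r\le k$, then $M_{r,\tau}\equiv0$. If such $\tau$ are dense, continuity extends this to all of $T$. This proves the first half of (a). It also proves sufficiency in (b), because moments determine measures on $\mathbb B$.

For the converse, suppose only that $T_k$ is dense in an open interval $J\subset T$. Let $\phi(x)$ be the vector of monomials of degree at most $k$. Let $V_\tau$ be the span of $\phi(x)$ over interior points $x$ with $g(x)=\tau$ and $\nabla g(x)\ne0$.

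Choose $\tau^*\in J$ maximizing $\dim V_\tau$, and points whose images under $\phi$ form a basis of $V_{\tau^*}$. By the inverse function theorem these points move along $C^1$ paths $x_i(\tau)$ with $g(x_i(\tau))=\tau$. Near $\tau^*$ their images remain independent, so by maximality they span $V_\tau$. Since $T_k$ is dense, $V_\tau$ is a proper subspace there. Projecting a suitable fixed vector on its orthogonal complement gives a $C^1$ family of nonzero polynomials $Q_\tau$ of degree at most $k$. They satisfy $Q_{g(x)}(x)=0$ for almost every $x$ with $g(x)$ near $\tau^*$.

Let $H_\tau$ be the homogeneous polynomial of degree $k$ with $H_\tau(\tilde x)=Q_\tau(x)$. Let $\psi$ be a smooth probability density supported in $\mathbb B$, let $\chi$ be a smooth bump supported near $\tau^*$, and put

$$\nu_\tau=\epsilon\,\chi(\tau)H_\tau(\partial)\psi.$$

The function $\partial_u\nu_{F^{-1}(u)}(b)$ is bounded and integrates to zero in $b$. For small $\epsilon$, adding it to the density of $\mu$ gives a law $\mu'\in\mathcal M$.

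The Fourier transform of $\nu_\tau$ at $s\tilde x$ is a multiple of $s^kQ_\tau(x)$. Hence $\mu'$ and $\mu$ generate the same data. But $M_{k,\tau}=(-1)^kk!\,\epsilon\chi(\tau)Q_\tau$ is not identically zero. This completes (a).

If the transcendental levels are not dense, the sets $T_k$ cover an interval. By Baire's theorem one of them is dense in a subinterval, and the same construction completes (b). ∎

## Appendix B. Proofs for the rate results

Constants never depend on the degree $k\ge1$. Write $|Q|_1$ for the sum of the absolute coefficients of $Q$. We use three standard facts.

* **(F1)** For polynomials of degree at most $k$, the quantities $\|Q\|$, $|Q|_1$ and the maximum of $|Q|$ on a fixed nondegenerate box agree up to factors $C^k$. A fixed invertible affine change of variables, or a bounded translation, changes them by at most such a factor.
* **(F2)** (Jackson.) A 1-Lipschitz function on a cube is uniformly within $C/(k+1)$ of a polynomial of degree at most $k$, for every $k\ge0$. The same holds for periodic functions and trigonometric polynomials.
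* **(F3)** (Two constants.) Let $f$ be holomorphic with $|f|\le M$ on $|s|<3$, and let $|f|\le\eta M$ on $[-c,c]$, where $\eta\le1$. Then $|f|\le\eta^{c'}M$ on $|s|\le1$, where $c'>0$ depends only on $c$.

### B.1 Proof of Proposition 3.1

The function $m_r(z)=E[D(Y/\rho)^r\mid Z=z]$ has Lipschitz constant at most $C(r+1)$. Apply a Chernoff bound to the cell counts and Hoeffding's inequality within cells. With probability at least $1-1/n$,

$$\max_r\sup_z|\hat m_r-m_r|\le Cn^{-1/(d_z+2)}\log n\le n^{-\alpha}.$$

We work on this event, since its complement adds only $O(1/n)$ to the risk.

Replacing $\hat p$ by $p$ changes the integral in Step 2 by at most $n^{-\alpha}$. So the criterion is at most $2n^{-\alpha}$ at $\mu$, and at most $3n^{-\alpha}$ at $\hat\mu$. With $\mu'=\hat\mu$ we obtain

$$\sup_{x\in S_\tau}|M_{r,\tau}(x)|\le5\rho^rn^{-\alpha}\qquad\text{for all }\tau\text{ and all }r\le\lceil\log n\rceil.\tag{B.1}$$

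Put $j=2/\alpha$, an integer, and suppose $jr<\kappa_n(S_\tau)$. Applying the definition of $\kappa_n$ to $Q^j$ shows that every $Q$ of degree at most $r$ has $\sup_{S_\tau}|Q|\ge n^{-\alpha/2}\|Q\|$. By (B.1) and (F1), the moments of $\nu_\tau$ of order $r$ are then at most $C^rn^{-\alpha/2}$ in modulus.

Divide $T$ into $L=\lceil\log n\rceil$ equal intervals. In the $l$th interval choose $\tau_l$ maximizing $\kappa_n(S_\tau)$, and call the maximum $\kappa_l$. Let $f$ be 1-Lipschitz. After subtracting a constant, $|f|\le C$, and

$$\int_{\mathbb B\times I}f\,d(\hat\mu-\mu)=\sum_{l=1}^{L-1}\int f(b,F(\tau_l))\,d(\nu_{\tau_{l+1}}-\nu_{\tau_l})(b)+O(1/L).$$

In the $l$th term, use (F2) to replace $f$ by a polynomial of degree $k_l=\lfloor c_0\min(\kappa_l,\kappa_{l+1})\rfloor$, where $c_0<1/j$. By (F1) and the moment bound, that term is at most

$$\frac{C}{L(k_l+1)}+C^{k_l+1}n^{-\alpha/2}.$$

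Since $\kappa_l\le\lceil\log_2n\rceil$, the second part is $O(n^{-\alpha/4})$ for small $c_0$. The first parts sum to at most $C\int_Td\tau/\kappa_n(S_\tau)$. This integral is at least $c/\log n$, so it absorbs the remaining terms. ∎

### B.2 Proof of Proposition 3.2

For a signed measure $\nu$ on $\mathbb B$, let $\pi_x\nu$ be its image under $b\mapsto\tilde x'b$.

**Lemma B.1.** *Let $Q(x,\tau)$ be a real polynomial of degree at most $k$ with $\|Q\|=1$. There are $\mu^\pm\in\mathcal M$ such that $W(\mu^+,\mu^-)\ge c/k$ and*
$$\|\pi_x(\mu^+_\tau-\mu^-_\tau)\|_{TV}\le C_0^k|Q(x,\tau)|\qquad\text{on }[-1,1]^{d+1}.$$
*The constants $c$ and $C_0>1$ depend only on $d$, $F$ and $T$.*

*Proof. Step 1: a nearly invisible family.* Rescale a fixed smooth symmetric probability density to obtain $\varphi$, supported in the ball of radius $1/(4k)$, with $\|\nabla\varphi\|_1\le Ck$. Let $H_\tau$ be homogeneous of degree $k$ with $H_\tau(\tilde x)=Q(x,\tau)$. For complex $\tau$ and $0\le j\le k$, put

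$$G_{j,\tau}=k^{-k}H_\tau(\partial)\,\varphi^{*(k+j)}.$$

This function is supported in $\mathbb B$ and integrates to zero. Moreover,

$$C^{-k}|H_\tau|_1\le\|G_{j,\tau}\|_1\le C^k|H_\tau|_1,\qquad\|\pi_xG_{j,\tau}\|_{TV}\le C^k|Q(x,\tau)|.\tag{B.2}$$

For the upper bound on the norm, place one derivative on each of $k$ convolution factors. For the lower bound, integrate against $b^\gamma$ with $|\gamma|=k$. The result is $\pm k^{-k}\gamma!$ times a coefficient of $H_\tau$, and $\gamma!\ge k!/(d+1)^k$. For the last bound, Fourier transformation shows that $\pi_xG_{j,\tau}=k^{-k}Q(x,\tau)\,\pi_x(\partial_{b_0}^k\varphi^{*(k+j)})$.

*Step 2: good centres.* The size of $G_{j,\tau}$ may vary exponentially with $\tau$, so it must be normalized locally. Write $T=[t_0-t_1,t_0+t_1]$ and $\tau(\theta)=t_0+t_1\cos\theta$. For complex $\theta$ put

$$v_j(\theta)=\log\|G_{j,\tau(\theta)}\|_1.$$

Each $v_j$ is subharmonic and $2\pi$-periodic, and $v_j(\theta)\le k|\operatorname{Im}\theta|+Ck$. We establish three bounds on average.

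First, $v_j$ decreases in $j$, and $v_0-v_k\le Ck$ by (B.2). So some $j<k$ has $\int_0^{2\pi}(v_j-v_{j+1})\le C$. Fix this $j$ and write $v=v_j$.

Second, the mean $y\mapsto\int_0^{2\pi}v(\theta+iy)\,d\theta$ of a periodic subharmonic function is convex. By the growth bound it is $2\pi k$-Lipschitz. Let $\bar v(\theta)\ge v(\theta)$ be the average of $v$ on the circle with centre $\theta$ and radius $1/k$. Fubini's theorem gives $\int_0^{2\pi}(\bar v-v)\le2\pi$.

Third, by (F1), some coefficient of $H_{\tau(\theta)}$ is a trigonometric polynomial of degree at most $k$ with a Fourier coefficient of modulus at least $C^{-k}$. The geometric mean of such a polynomial's modulus is at least $4^{-k}$ times its largest coefficient (Mahler's inequality). Hence $\int_0^{2\pi}v\ge-Ck$.

Apply Markov's inequality to the nonnegative functions $v-v_{j+1}$, $\bar v-v$ and $Ck-v$. We obtain a set $\Theta\subset[\pi/3,2\pi/3]$ of measure at least $\pi/6$ on which

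$$\bar v-v_{j+1}\le C,\qquad v\ge-Ck.$$

Remove from $\Theta$ the finitely many points whose circles meet a zero of $\theta\mapsto G_{j,\tau(\theta)}$.

*Step 3: normalization.* Fix $\theta_0\in\Theta$. On the disc of radius $1/k$ around $\theta_0$, let $\Phi$ be holomorphic, with $\Phi(\theta_0)$ real and $\operatorname{Re}\Phi$ the harmonic extension of the boundary values of $v$. Put

$$E(\theta)=e^{-\Phi(\theta)}G_{j,\tau(\theta)}.$$

Subharmonicity gives $\|E\|_1\le1$ on the disc. Cauchy's estimate then gives $\|E'\|_1\le2k$ on the concentric disc of half the radius. On that smaller disc, Harnack's inequality for $Ck-\operatorname{Re}\Phi\ge0$ gives $|e^{-\Phi}|\le C^k$. So $E$ satisfies the projection bound in (B.2).

At the centre, $E(\theta_0)$ is real and

$$\|E(\theta_0)*\varphi\|_1=e^{v_{j+1}(\theta_0)-\bar v(\theta_0)}\ge c_1$$

for a constant $c_1\in(0,1]$. Let $h=\varphi*\operatorname{sgn}(E(\theta_0)*\varphi)$. Then $|h|\le1$, $h$ is $Ck$-Lipschitz, and

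$$\int h\operatorname{Re}E(\theta)\,db\ge c_1/2\qquad\text{for real }\theta\text{ with }|\theta-\theta_0|\le c_1/(4k).$$

A maximal disjoint family of these intervals has at least $ck$ members. The map $u=F(\tau(\theta))$ is uniformly bi-Lipschitz on their union. We thus obtain at least $ck$ disjoint intervals $I_l\subset I$ of length comparable to $1/k$. Each carries a function $h_l$ and a real $C^1$ path $E_l(u)=\operatorname{Re}E(\theta)$.

*Step 4: the two laws.* On $I_l$ put $\chi_l(u)=\sin(2\pi(u-\min I_l)/|I_l|)$ and

$$\sigma_u=\partial_u\big\{\epsilon k^{-1}\chi_l(u)E_l(u)\big\}.$$

Put $\sigma_u=0$ elsewhere. Then $\int\sigma_u\,db=0$, and $\|\sigma_u\|_1\le1$ for a small constant $\epsilon$. Under $\mu^\pm$, let the law of $B$ given $U=u$ be

$$\max(\pm\sigma_u,0)\,db+\big(1-\tfrac12\|\sigma_u\|_1\big)\delta_0.$$

Then $\mu^+_\tau-\mu^-_\tau$ equals $\epsilon k^{-1}\chi_l(u)E_l(u)$ when $u=F(\tau)\in I_l$, and it vanishes otherwise. This gives the projection bound.

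Finally, let $f(b,u)=-h_l(b)\int_{\min I_l}^u\chi_l$ on $I_l$, and $f=0$ elsewhere. This function is $C$-Lipschitz. Integration by parts in $u$ gives

$$\int f\,d(\mu^+-\mu^-)=\frac\epsilon k\sum_l\int_{I_l}\chi_l(u)^2\Big(\int h_lE_l(u)\,db\Big)du\ge\frac ck.\qquad∎$$

**Completion of the proof.** Under $\mu^+$ and $\mu^-$, the laws of one observation differ by at most $C_0^k\sup_\Gamma|Q|$ in total variation. If this is at most $n^{-2}$, Le Cam's two-point inequality gives $R_n\ge cW(\mu^+,\mu^-)$.

Let $k=\kappa_n(\Gamma)$, attained by $Q$. If $C_0^k\le\sqrt n$, apply the lemma to $Q^4$. The total variation is at most $C_0^{4k}n^{-4}\le n^{-2}$, so $R_n\ge c/k$.

Otherwise $k\ge c\log n$, and it suffices to prove $R_n\ge c/\log n$. Apply the lemma to $(x_1/2)^{k'}$ with $k'=\lceil2\log n\rceil$. Then multiply the slope coordinates of $B$ by $\eta=1/(eC_0)$ under both laws. The distance $W$ remains at least $\eta c/k'$. The new projection at $x$ is the old projection at $\eta x$, so its total variation is at most $(C_0\eta)^{k'}\le n^{-2}$. ∎

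### B.3 Proof of Proposition 3.3

Cover $\mathcal Z$ by finitely many complex balls with real centres, such that $g$ is holomorphic and bounded on the concentric balls of twice the radius.

Polynomials $Q(x,\tau)$ of degree at most $k$ form a space of dimension greater than $k^{d+1}/(d+1)!$. Requiring $Q(x,g(x))$ to vanish to order $N$ at every centre imposes at most $CN^d$ real linear conditions. For $N=\lfloor ck^{1+1/d}\rfloor$ there is therefore a solution with $\|Q\|=1$.

By (F1) and the Schwarz lemma, $\sup_\Gamma|Q|\le C^k2^{-N}$. This is at most $1/n$ for some $k\le C(\log n)^{d/(d+1)}$. Now apply Proposition 3.2. ∎

### B.4 Proof of Proposition 3.4

For a real power series $P(w,\tau)=\sum c_{ij}w^i\tau^j$, put $|P|_*=\sum|c_{ij}|2^{i+j}$. If $|P|_*\le\epsilon\le1/8$, then $|P|$ and $|\partial_\tau P|$ are at most $\epsilon$ on $[-1,1]^2$. The equation $x_2=\tau+P(x_1,\tau)$ then defines an analytic index $\tau=g(x)$ near $\mathcal Z$, with $|g-x_2|\le\epsilon$ and $\partial g/\partial x_2>0$. For $|\tau|\le3/8$ its level sets are

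$$S_\tau=\{(w,\tau+P(w,\tau)):|w|\le1/2\}.$$

**Lemma B.2.** *Let $P$ be a real polynomial. For all large $k$ there are a real power series $y_k$ and an integer $n$, with $|y_k|_*\to0$ as $k\to\infty$ and $\log n\asymp k^{3/2}\log k$, having the following property. If $\mu,\mu'\in\mathcal M$ satisfy*
$$\big|M_{r,\tau}\big(w,\ \tau+P(w,\tau)+y_k(w,\tau)\big)\big|\le7\rho^rn^{-\alpha}\tag{B.3}$$
*for $|w|\le1/2$, $|\tau|\le3/8$ and $r\le k$, then $W(\mu',\mu)\le C/k$. Constants may depend on $P$.*

*Proof.* Put $m=\lceil\sqrt k\log k\rceil$, $\Omega=m^2/3$ and $k_0=\max(1,\deg P)$. For fixed $\tau$, use the polynomial coordinates $w=x_1$ and $y=x_2-\tau-P(x_1,\tau)$. Define

$$A_\tau=y-(w/100)^m+(2^my)^m\ell_\tau,\qquad\ell_\tau=x_2\cos\Omega\tau-\sin\Omega\tau.$$

*Step 1: the observed branch.* Substitute $y=(w/100)^m(1+s)$. Then $A_\tau=0$ holds whenever

$$s=-2^{m^2}(w/100)^{m(m-1)}(1+s)^m\ell_\tau.$$

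For complex $|w|,|\tau|\le3$ and $|s|\le1$, the right side has modulus at most

$$C\,67^m(0.06e)^{m^2}\le e^{-m^2}.$$

By Rouché's theorem there is a unique solution $s(w,\tau)$ in the unit disc. It is holomorphic, real for real arguments, and bounded by $e^{-m^2}$. Put $y_k=(w/100)^m(1+s)$. Cauchy's estimates give $|y_k|_*\le18(0.03)^m$.

*Step 2: from the branch to the whole curve.* Fix real $|\tau|\le3/8$ and $r\le k$, and put $Q=M_{r,\tau}$. Let $q(w)$ be the value of $Q$ on the branch $y=y_k(w,\tau)$. It is holomorphic and bounded by $C^k$ for $|w|<3$. By (B.3) and (F3), $|q|\le C^kn^{-c}$ for $|w|\le1$.

In the variables $(w,y)$, $Q$ has degree at most $kk_0$. Reduce it modulo $A_\tau$ by repeatedly replacing $w^m$ with $100^m\{y+(2^my)^m\ell_\tau\}$. Give $w$ weight 2 and $y$ weight 1. The replacement has weight at most $m+2k_0<2m$, so the process terminates. It yields

$$Q=\sum_{i<m,\ j\le2kk_0}c_{ij}w^iy^j\qquad\text{on }\{A_\tau=0\}.\tag{B.4}$$

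In particular,

$$q(w)=\sum c_{ij}100^{-mj}w^{i+mj}(1+s)^j.$$

The exponents $i+mj$ are distinct, so these monomials are orthonormal on the unit circle. There are $O(km)$ terms, and $|(1+s)^j-1|\le Cke^{-m^2}$. The $L^2$ norm of $q$ on the circle is therefore at least half the Euclidean norm of the vector $(c_{ij}100^{-mj})$. Hence $|c_{ij}|\le e^{Ckm}n^{-c}$.

By (B.4), $|Q(x)|\le e^{Ckm}n^{-c}$ at every real zero $x$ of $A_\tau$ with $|x|\le k^{14}$. Choose $n=\lceil e^{C'km}\rceil$ with $C'$ so large that this bound is at most $e^{-2k}$.

Write $\hat\nu_\tau(\xi)=\int e^{i\xi'b}d\nu_\tau(b)$ for $\xi=(\xi_0,\xi_1,\xi_2)'$. If $\xi=\xi_0\tilde x$ for such a zero $x$, and $|\xi|\le k/10$, Taylor expansion gives

$$|\hat\nu_\tau(\xi)|\le e^{k/10-2k}+2\frac{(k/10)^{k+1}}{(k+1)!}\le3e^{-k}.\tag{B.5}$$

*Step 3: a rotating plane.* Let $\omega_\tau=(-\sin\Omega\tau,0,\cos\Omega\tau)'$. We claim that

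$$|\hat\nu_\tau(\xi)|\le Ck^{-5}\qquad\text{if }|\tau|\le1/3,\ \ |\xi|\le k/20,\ \ \xi'\omega_\tau=0.\tag{B.6}$$

Write $\xi=(\lambda\cos\theta,\xi_1,\lambda\sin\theta)'$ with $\theta=\Omega\tau$, and put $\eta=k^{-6}$. Choose $\lambda_1$ and $\theta_1$ within $\eta$ of $\lambda$ and $\theta$, with $|\lambda_1|\ge\eta$ and $|\cos\theta_1|\ge\eta/2$. Set $x_1=\xi_1/(\lambda_1\cos\theta_1)$.

On $[\theta_1,\theta_1+\eta^3]$ consider the function

$$t\mapsto\tan t-t/\Omega-P(x_1,t/\Omega).$$

Its derivative of a fixed odd order greater than $k_0$ equals that of $\tan t$, which is at least 1. A finite difference of that order shows that the function has modulus at least $k^{-C}$ at some point $\theta_2$ of the interval.

Set $x_2=\tan\theta_2$ and $\xi^*=\lambda_1\cos\theta_1\cdot\tilde x$. Then $|x|\le k^{14}$ and $|\xi^*-\xi|\le Ck\eta$.

Hold $x$ fixed and let the level $\tau'$ range over $|\tau'-\theta_2/\Omega|\le k^{-C''}$, with $C''$ large. Since $|\partial y/\partial\tau'|\le k^C$, the coordinate $y$ keeps its sign and satisfies $|y|\ge k^{-C}$. At the two endpoints,

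$$\ell_{\tau'}=\sin(\theta_2-\Omega\tau')/\cos\theta_2$$

has opposite signs and modulus at least $k^{-C''}$. There the last term of $A_{\tau'}$ has modulus at least $2^{m^2}k^{-Cm}$, while the other two terms are at most $k^{Cm}$. So $A_{\tau^*}(x)=0$ for some $\tau^*$ with $|\tau^*-\tau|\le\eta$.

Apply (B.5) at $(\tau^*,\xi^*)$. Since $\hat\nu_\tau(\xi)$ is $C$-Lipschitz in $(\tau,\xi)$, (B.6) follows.

*Step 4: pooling across levels.* Let $h$ be a $2\pi$-periodic trigonometric polynomial on $\mathbb R^3$ with frequencies $|\xi|_\infty\le k/40$. We claim that

$$\Big|\int h\,d\nu_\tau\Big|\le C\|h\|_\infty/k\qquad\text{for }\tau\in T.\tag{B.7}$$

Frequencies with $\xi_0=\xi_2=0$ are covered directly by (B.6). Removing them at most doubles $\|h\|_\infty$, so assume they are absent. By continuity in $\tau$, we may also assume $\xi'\omega_\tau\ne0$ for all remaining frequencies.

Each of them has a unique $\tau(\xi)\in J=(\tau,\tau+\pi/\Omega)$ with $\xi'\omega_{\tau(\xi)}=0$. Let $\sigma$ denote $\mu'-\mu$ in the coordinates $(b,t)$, where $u=F(t)$. Then

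$$\hat\nu_\tau(\xi)=\hat\nu_{\tau(\xi)}(\xi)-\int_{\mathbb B\times J}e^{i\xi'b}\,\mathbb 1[t\le\tau(\xi)]\,d\sigma(b,t).$$

For all but finitely many $t\in J$, the indicator equals $\frac12\{1+\operatorname{sgn}(\xi'\omega_\tau)\operatorname{sgn}(\xi'\omega_t)\}$. Let $\mathcal H_t$ be the Fourier multiplier $\operatorname{sgn}(\xi'\omega_t)$. Summing over the $O(k^3)$ frequencies and using (B.6),

$$\int h\,d\nu_\tau=O(k^{-2}\|h\|_\infty)-\frac12\int_{\mathbb B\times J}(h+\mathcal H_\tau\mathcal H_th)\,d\sigma.$$

On these trigonometric polynomials, $\mathcal H_t$ has operator norm $O(\log k)$ in the supremum norm. To see this, note that the integer vectors $(-\xi_2,0,\xi_0)'$ cut the plane containing $\omega_t$ into sectors on which all the signs are constant. Let $a$ be the sum of two such vectors bounding the sector of $\omega_t$. Then $\operatorname{sgn}(\xi'\omega_t)=\operatorname{sgn}(\xi'a)$, and the integers $\xi'a$ are bounded by some $N=O(k^2)$. Hence

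$$\mathcal H_th(b)=\frac1{2\pi}\int_0^{2\pi}h(b-sa)\sum_{|j|\le N}\operatorname{sgn}(j)e^{ijs}\,ds.$$

The conjugate Dirichlet kernel appearing here has $L^1$ norm $O(\log N)$. Since $|\sigma|(\mathbb B\times J)\le C/\Omega\le C/(k\log^2k)$, (B.7) follows.

*Step 5: Lipschitz test functions.* Let $f$ be 1-Lipschitz and, after subtracting a constant, bounded by $C$. Extend it to a bounded $C$-Lipschitz function that is $2\pi$-periodic in $b$. Take an equally spaced grid $\tau_0<\dots<\tau_k$ spanning $T$.

By (F2), choose $f_l$ of the form in Step 4 within $C/k$ of $f(\cdot,F(\tau_l))$. Then $\|f_{l+1}-f_l\|_\infty\le C/k$. Summation by parts gives

$$\int_{\mathbb B\times I}f\,d(\mu'-\mu)=\int f_k\,d\nu_{\tau_k}-\int f_1\,d\nu_{\tau_0}-\sum_{l=1}^{k-1}\int(f_{l+1}-f_l)\,d\nu_{\tau_l}+O(1/k).$$

By (B.7), the right side is $O(1/k)$. ∎

**Completion of the proof.** Start from $P_0=0$ and $n_{-1}=1$. Given the polynomial $P_j$, apply Lemma B.2 with a large $k_j$, obtaining $y_{k_j}$ and $n_j>n_{j-1}$. Choose a polynomial $P_{j+1}$ with

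$$|P_{j+1}-P_j-y_{k_j}|_*\le1/(2n_j).$$

The bound in the lemma is at most $C_j(\log\log n_j/\log n_j)^{2/3}$, where $C_j$ does not depend on $k_j$. So we can take $k_j$ large enough that

* this bound is at most $\frac12(\log\log n_j)(\log n_j)^{-2/3}$, and
* $|P_{j+1}-P_j|_*\le2^{-j-2}\min(\epsilon,1/n_{j-1})$.

The limit $P$ satisfies $|P|_*\le\epsilon$ and $|P-P_j-y_{k_j}|_*\le1/n_j$ for every $j$. Let $g$ be its index.

On $[-1,1]^2$, $M_{r,\tau}$ has Lipschitz constant at most $2r\rho^r$. Also $k_j\le\log n_j$ for large $k_j$. Therefore (B.1) for $g$ at $n=n_j$ implies (B.3) for $P_j$. Since (B.1) fails with probability at most $1/n_j$, the risk bound holds for all large $j$. ∎

### B.5 Proof of Proposition 4.1

**(a)** By (F1), $\kappa_n(S_\tau)\ge c\log n$ on $T$. Also $\kappa_n(\Gamma)\le\lceil\log_2n\rceil$. Apply Propositions 3.1 and 3.2.

**(b)** Fix $t\in T$ and let $Q$ attain $\kappa_n(S_t)$. If $(x,\tau)\in\Gamma$, then $(x_1-\tau+t,x_2,\dots,x_d)\in S_t$. So the polynomial $Q(x_1-\tau+t,x_2,\dots,x_d)$ in $(x,\tau)$ is at most $1/n$ in modulus on $\Gamma$, and its norm is at least 1. Thus $\kappa_n(\Gamma)\le\kappa_n(S_t)$ for all $t\in T$, and the two bounds meet.

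**(c)** We first bound $\kappa_n(\Gamma)$ from above. By counting coefficients, there is a real $P$ of degree at most $k$ with $|P|_1=1$ such that $P(s,e^s)$ vanishes to order at least $k^2/2$ at zero. On $|s|=k$ this function is at most $e^{k^2}$ in modulus. By the Schwarz lemma it is at most $\exp(-\frac14k^2\log k)$ on any fixed bounded set, for large $k$.

The polynomial $Q(x,\tau)=\tau^kP(\ell_2(x),\ell_1(x)/\tau)$ has degree at most $2k$, and $\|Q\|\ge C^{-k}$ by (F1). On $\Gamma$ it equals $\tau^kP(\ell_2,e^{\ell_2})$. Hence

$$\kappa_n(\Gamma)\le C(\log n/\log\log n)^{1/2}.$$

For the level sets we use Theorem 1.1 of Coman and Poletsky (2003). It implies that every bivariate polynomial $P$ of degree at most $k$ satisfies

$$\max_{|s|,|v|\le1}|P(s,v)|\le\exp\big(\tfrac12k^2\log k+Ck^2\big)\max_{|s|\le1}|P(s,e^s)|,$$

where the variables are complex.

Complete $(s,v)=(\ell_2,\ell_1)$ to affine coordinates $(s,v,y)$. Every $S_\tau$, $\tau\in T$, meets one fixed segment in the interior of $\mathcal Z$. So it contains a set of the form

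$$\{(s,\tau e^s,y):|s-s_\tau|\le c,\ |y-y_\tau|_\infty\le c\}.$$

Let $\deg Q\le k$ and $\|Q\|=1$. By (F1), some $y$ in this box has $|Q(\cdot,\cdot,y)|_1\ge C^{-k}$. Then $P(s,v)=Q(s_\tau+s,\tau e^{s_\tau}v,y)$ has a coefficient of modulus at least $(c|\tau|)^k$. Also $|P(s,e^s)|\le C^k$ for $|s|<3$. The cited inequality and (F3) give

$$\sup_{S_\tau}|Q|\ge\exp\{-Ck^2\log(k+1)-Ck\log(1/|\tau|)\}.$$

Thus $\kappa_n(S_\tau)\ge c(\log n/\log\log n)^{1/2}$ whenever $|\tau|\ge1/\log n$. The remaining levels add at most $2/\log n$ to the integral in Proposition 3.1.

**(d)** Let $\psi$ be smooth and 1-periodic with values in $[0,1]$, equal to 0 on $[0,\frac14]$ and to 1 on $[\frac12,\frac34]$. Put

$$h(x_2)=\sum_{j\ge0}e^{-j^2}\psi\big(16^j(x_2+\tfrac12)\big).$$

This function is $C^\infty$, and $0\le h<2$. For binary sequences $(a_j)$ and $(b_j)$, set

$$x_2=-\tfrac12+\sum_{j\ge0}(8a_j+2b_j)16^{-j-1},\qquad x_1=\tau-\epsilon\sum_{j\ge0}a_je^{-j^2}.$$

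Then $\psi(16^j(x_2+\frac12))=a_j$. So for $\tau\in T$ the point lies in $S_\tau$, whatever its remaining coordinates in $[-\frac12,\frac12]$.

Let all digits be independent fair bits. Two sequences $(a_j)$ that first differ at $j$ give values of $x_1$ at least $\epsilon e^{-j^2}/2$ apart. For fixed $(a_j)$, two sequences $(b_j)$ that first differ at $j$ give values of $x_2$ at least $16^{-j-1}$ apart.

Let $\Xi$ denote either $x_1$, or $x_2$ conditional on $(a_j)$. In both cases every complex disc of radius $ce^{-j^2}$ has probability at most $2^{-j}$. Since $\sum j^22^{-j}<\infty$ and $|\Xi|\le1$,

$$E\log|\Xi-\zeta|\ge\log(2+|\zeta|)-C\qquad\text{for all }\zeta\in\mathbb C.$$

By factorization, the maximum on $[-2,2]$ of a univariate polynomial of degree at most $k$ is therefore at most $C^k$ times its maximum on the support of $\Xi$.

Apply this first in $x_2$ with $(a_j)$ fixed, and then in $x_1$. Use (F1) for the other coordinates. We obtain $\|Q\|\le C^k\sup_{S_\tau}|Q|$ for every $Q$ of degree at most $k$. Hence $\kappa_n(S_\tau)\ge c\log n$, and we conclude as in (a). ∎
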